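# Predicting the Accuracy of Estimation from Relative Measurements with Independent Markovian Links is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao and Barooah proved mean square convergence of a distributed clock synchronization algorithm under Markovian switching. Their formulas for the limiting error have one term per topology. We show that, under standard complexity assumptions, these formulas have no efficient substitute, even an approximate one. Let the links of an $n$-node network be independent two-state Markov chains whose parameters are written in binary and may be exponentially small. With unit weights, white noise and degrees at most three, it is PSPACE-complete to decide whether the limiting variance at a node is at most $1$ or at least $2^{n^{1-\varepsilon}}$. Similar results hold for the convergence rate and the bias. If $s$ links have memory, time $2^{O(s)}$ times a polynomial suffices, and $2^{o(s)}$ does not under the exponential time hypothesis. In a second model, with mobile reference nodes and only polynomially small parameters, it is NP-hard to tell a polynomial variance from an exponential one.

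## 1 Introduction

Suppose that each node $u$ of a network carries an unknown scalar $x_u$, such as the offset or log-skew of its clock. Nodes that are adjacent at time $k$ share a measurement
$$\zeta_{u,v}(k)=x_u-x_v+\epsilon_{u,v}(k).$$
Reference nodes know their own values, and the other nodes estimate theirs by repeated local averaging.

Liao and Barooah [1] analyzed this scheme when the topology is an ergodic Markov chain on $N$ graphs with positive holding probabilities. If the union of the graphs is connected, the mean and correlation of the error converge, and they give formulas for the limits. They point out two shortcomings. First, $N$ is usually exponential in the size of the network, so that their 100-node example could only be simulated. Second, the convergence rate is not characterized.

One would expect both shortcomings to disappear when links fail independently. The chain then has a short description and a product stationary law, and it receives no feedback from the estimates. We show that they do not disappear.

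### 1.1 Related work

The formulas of [1] come from the theory of jump linear systems [2]. The recent steady-state formulas of Cen, Srivastava and Leonard [3] for noisy consensus and leader-follower tracking also use matrices whose order is proportional to $N$. For a fixed graph, Jadbabaie and Olshevsky [4] relate steady-state disagreement to hitting times. Our use of a dual random walk is in the same spirit.

Hardness results are known for other notions of stability, such as the Lyapunov exponent and the joint spectral radius [5]. Mean square analysis, in contrast, takes time polynomial in $N$. The closest work on independent links is that of Akrida et al. [6]. They prove #P-hardness for the expected earliest arrival time, and for optimal routing when links remember at least three steps. Papadimitriou [7] proved PSPACE-hardness of routing in a randomly failing graph. There a decision maker chooses the route, and the failures depend on that choice. We know of no earlier hardness result for the limiting moments or the mean square rate of averaging over independent links.

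Fluctuating degrees are known to make random walks and averaging exponentially slow [8, 9]. Our "wires" use a memoryless form of this effect.

### 1.2 Contribution

The main result is that, for independent links with parameters written in binary, approximating the limiting variance or the time constant within a factor $2^{n^{1-\varepsilon}}$ is PSPACE-hard. Every hypothesis of [1] holds in the hard instances. A simple upper bound shows that this classification is exact, and that only links with memory contribute to the exponential cost.

The proof makes the dual walk evaluate a quantified Boolean formula. There are two obstacles. The walk cannot change a link, and it can read a link only by standing next to it, which erases all record of where it came from. We overcome the first by letting the walk wait until the faster links have been redrawn. We overcome the second by encoding truth values in odds, and quantifiers in arithmetic and harmonic means.

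This construction uses widely separated time scales. We therefore also prove NP-hardness in a model with mobile reference nodes, in which all parameters are polynomially bounded.

Section 2 describes the models and Section 3 states the results. Section 4 proves the main theorem and Section 5 proves the other two. Two technical lemmas are proved in the appendices.

## 2 The estimation problem

There are $n$ nodes. At time $k$ they form an undirected graph $\mathcal G(k)=(\mathcal V,\mathcal E(k))$, in which $u$ has neighbor set $\mathcal N_u(k)$ and degree $d_u(k)$. As in [1], $\epsilon_{v,u}(k)=-\epsilon_{u,v}(k)$. The noise has unit variance. It is independent across links and times, and independent of the graphs and the initial estimates. Its mean on a link, the *bias*, is a constant rational number, which is zero unless stated otherwise.

An **independent-link network** is a connected graph with one reference node $r$ and two rational numbers $\pi,q\in(0,1]$ for each link. Between consecutive times the link is *refreshed* with probability $q$, and otherwise keeps its state. A refreshed link is up with probability $\pi$, its *availability*. Different links evolve independently.

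A link is *memoryless* if $q=1$, and *permanent* if also $\pi=1$. It is *slow* if $q<1$, in which case we require $\pi<1$. We write $s$ for the number of slow links, $y(k)$ for their states, and $I$ for the bit length of the input.

In a **mobile-reference network**, fixed nodes are joined by independent memoryless links. In addition there are mobile reference nodes. Each has two sites and changes site independently with probability $q$ per step. Its two sites have distinct, prescribed sets of fixed neighbors. The union graph is connected, and $y(k)$ now lists the occupied sites.

In both models $\mathcal G(k)$ is a reversible ergodic Markov chain with positive holding probabilities.

## 3 Algorithm and results

### 3.1 The algorithm

We use the algorithm of [1] with all weights equal to one, as in its simulations. The error $e_u=\hat x_u-x_u$ vanishes at reference nodes, and elsewhere
$$e_u(k+1)=\frac{e_u(k)+\sum_{v\in\mathcal N_u(k)}\big(e_v(k)+\epsilon_{u,v}(k)\big)}{d_u(k)+1}.\tag{1}$$
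On the non-reference nodes we write this as $\mathbf e(k+1)=J(k)\mathbf e(k)+B(k)\boldsymbol\epsilon(k)$. Let $J_i$ be the value of $J(k)$ in the $i$-th topology, let $p_{ij}$ be the transition probabilities, and put $\mathcal D_b=[p_{ji}\,J_j\otimes J_j]$.

By [1, 2], $\rho(\mathcal D_b)<1$, and the limits
$$\boldsymbol\mu=\lim_k \mathrm E[\mathbf e(k)],\qquad Q=\lim_k \mathrm E[\mathbf e(k)\mathbf e(k)^T]$$
exist and do not depend on the initial conditions. The mean square *time constant* is $\tau=1/(1-\rho(\mathcal D_b))$.

### 3.2 Complexity of the analysis with Markovian switching

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and put $\Delta=2^{n^{1-\varepsilon}}$. For independent-link networks of maximum degree three, each of the following promise problems is PSPACE-complete.*

- *(a) Given a node $u$, with unbiased measurements, decide whether $Q_{uu}\le1$ or $Q_{uu}\ge\Delta$.*
- *(b) Given a rational $\Theta\ge1$, decide whether $\tau\le\Theta$ or $\tau\ge\Delta\Theta$.*
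- *(c) Given a node $u$, with unit bias on one link, decide whether $\mu_u\le1/\Delta$ or $\mu_u\ge1-1/\Delta$.*

*Under the exponential time hypothesis (ETH), none of them can be solved in time $2^{o(s)}I^{O(1)}$.*

We use ETH through its consequence that 3-SAT cannot be solved in time $2^{o(M)}$, where $M$ counts variables and clauses [11]. The matching upper bounds follow from standard methods.

**Theorem 2.** *For every independent-link network, $\boldsymbol\mu$ and $Q$ can be computed exactly, and the inequality $\tau<\Theta$ decided, in time $2^{O(s)}I^{O(1)}$. Whether $\mu_u$, $Q_{uu}$ or $\tau$ is below a given rational can be decided in polynomial space.*

**Theorem 3.** *There is $c>0$ such that, for mobile-reference networks with unbiased measurements, it is NP-hard to decide whether $Q_{uu}\le n^3$ or $Q_{uu}\ge2^{cn}$. This holds when the fixed nodes have degree at most three, and $q$ and all availabilities are reciprocals of integers not exceeding $n^6$.*

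**Remark 1 (Simulation and certificates).** Unless $\mathrm{BPP}=\mathrm{PSPACE}$, no polynomial-time randomized method solves (a), (b) or (c). Unless $\mathrm{NP}=\mathrm{PSPACE}$, neither answer to any of them always has a certificate of polynomial length that can be checked in polynomial time. Under the latter assumption, any sound method based on such certificates is exponentially conservative on some networks. This includes methods that supply short rational solutions of linear matrix inequalities of polynomial size.

## 4 Proof of Theorem 1

### 4.1 The dual walk

Run the graph process in stationarity. Let $X_t$ be a walk that moves at time $t$ to a uniformly chosen element of $\{X_t\}\cup\mathcal N_{X_t}(t)$. It is absorbed at the first time $\sigma$ at which it is at a reference node. The pair $(X_t,y(t))$ is a Markov chain. Let $H<\infty$ be the maximum of $\mathrm E\sigma$ over its initial states.

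For $X_0=u$, let $p_t(v)$ be the probability that $X_t=v$ given all the graphs, and set $p_t=0$ at reference nodes. The vector $p_t$ depends only on $\mathcal G(0),\dots,\mathcal G(t-1)$.

**Lemma 1.** *The following hold in both models.*

*(a) With unbiased measurements,*
$$Q_{uu}=\sum_{t\ge0}\mathrm E\sum_{\{v,w\}\in\mathcal E(t)}\Big(\frac{p_t(v)}{d_v(t)+1}-\frac{p_t(w)}{d_w(t)+1}\Big)^2\le\tfrac14\,\mathrm E_u\sigma.\tag{2}$$

*(b) If the only bias is $\mathrm E\epsilon_{v,r}=1$, with $r$ a reference node, then $\mu_u$ is the probability that the walk enters $r$ from $v$.*

*(c) We have $\tau\le H$. If some node $v$ satisfies $\mathrm P_v(\sigma>t)\ge(1-\nu)^t$ for all $t$, where $0<\nu<1$, then $\tau\ge1/(2\nu)$.*

*Proof.* Take $\mathbf e(0)=0$, expand (1), and reverse the order of the graphs. By reversibility this preserves their law. The coefficient in $e_u(k)$ of the noise injected on $\{v,w\}$ at time $k-1-t$ becomes the difference displayed in (2). This gives the equality in (a), and also (b). The inner sum in (2) is at most $\sum_v d_vp_t(v)^2/(d_v+1)^2\le\frac14\sum_vp_t(v)$, which gives the inequality.

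For (c), put $S_t=\mathbf 1^TJ(0)\cdots J(t-1)\mathbf 1\in[0,n]$. Let $\lambda$ be the spectral radius of the transition matrix of $(X_t,y(t))$ restricted to unabsorbed states. Then $\mathrm ES_t$ is a combination, with fixed positive weights, of all entries of the $t$-th power of that matrix. By reversibility, $\mathrm ES_t^2$ is such a combination for $\mathcal D_b^t$. Hence
$$(\mathrm ES_t)^{1/t}\to\lambda,\qquad(\mathrm ES_t^2)^{1/t}\to\rho(\mathcal D_b),\tag{3}$$
and so $\lambda^2\le\rho(\mathcal D_b)\le\lambda$. The fundamental matrix of the absorbing chain has row sums at most $H$, so $1/(1-\lambda)\le H$. The survival hypothesis gives $\lambda\ge1-\nu$. ∎

### 4.2 Programs that cannot write

A *program* is a finite flowchart with a memory of bits. Each bit $y_j$ has a positive integer *level* and a probability $\pi_j\in(0,1)$. There are two terminal instructions, *output 0* and *output 1*, and three other kinds.

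- A **coin** chooses between two successors with given probabilities. A coin with a single successor is a **goto**.
- A **test** chooses between two successors according to one bit. *Each bit is tested by exactly one instruction of the flowchart.*
- **Redraw $i$** replaces each bit $y_j$ of level at least $i$ by an independent Bernoulli$(\pi_j)$ value, and passes to its single successor.

Let $\Phi$ be a closed prenex Boolean formula with $m$ variables and a 3-CNF matrix. Deciding its truth is PSPACE-complete [10]. Let $M$ count its variables and clauses. By adding dummy variables, we assume that both quantifiers occur and that $M$ is large. The key step is the following lemma, proved in Appendix A.

**Lemma 2.** *Given $\Phi$ and an integer $K\ge1$, one can construct, in time polynomial in $M$ and $K$, a program with $O(M)$ instructions, $O(M)$ bits and $m+1$ levels that has the following properties for every initial memory.*

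- *(a) From its first instruction, it outputs the truth value of $\Phi$ with probability at least $1-2^{-K}$.*
- *(b) From any instruction, it halts after an expected number $2^{O(M^2(M+K))}$ of instructions.*

### 4.3 Wires

Links are undirected, so we need a device that carries the walk in one direction. A *wire of length $L$* from $h$ to $h'$ is a path $h,v_0,v_1,\dots,v_{2L},v_{2L+1}=h'$, with a leaf attached to each of $v_1,v_3,\dots,v_{2L-1}$.

The leaf links and the links $\{v_{2j},v_{2j+1}\}$ are permanent. The links $\{v_{2j+1},v_{2j+2}\}$ are memoryless with availability $1/2$. The remaining link $\{h,v_0\}$ is the *gate*, and may be of any type. Put $\beta=15/14$.

**Lemma 3.** *Conditionally on any trajectory of $y$, the following hold.*

- *(a) From $v_0$, the walk reaches $h'$ before $h$ with probability at least $1/150$. If the gate is memoryless with availability $g$, this probability is also at least $1-150g$.*
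- *(b) From $v_{2L}$, it reaches $v_0$ before $h'$ with probability at most $\beta^{-L}$.*
- *(c) From any node of the wire, it reaches $\{h,h'\}$ in expected time $O(L)$.*

*Proof.* Between $v_0$ and $h'$ all links are memoryless, so the walk there is a homogeneous Markov chain. From $v_{2j+1}$ it moves backward, to the leaf, and forward with probabilities $7/24$, $7/24$ and $3/24$. From $v_{2j+2}$ it moves backward and forward with probabilities $2/12$ and $5/12$. It leaves a leaf with probability $1/2$.

These probabilities are ratios of link conductances to node masses. The conductance is $\beta^j$ on $\{v_{2j},v_{2j+1}\}$ and on the leaf link of $v_{2j+1}$, and $\frac37\beta^j$ on $\{v_{2j+1},v_{2j+2}\}$. The masses of $v_{2j+1}$, its leaf and $v_{2j+2}$ are $\frac{24}7\beta^j$, $2\beta^j$ and $\frac{18}7\beta^j$.

We apply the standard electrical identities [13, Ch. 2]. The resistance between $v_0$ and $h'$ lies between $1$ and $\frac{10}3\sum_{j\ge0}\beta^{-j}=50$. This proves (b), and shows that from $v_1$ the walk reaches $h'$ before $v_0$ with probability at least $1/50$.

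The expected time spent at a node before hitting $\{v_0,h'\}$ is at most its mass times its resistance to $h'$. The three nodes of index $j$ above contribute at most $8\beta^j\cdot50\beta^{-j}$. So $\{v_0,h'\}$ is hit in expected time at most $400L$.

Each step from $v_0$ goes to $v_1$ with probability at least $1/3$. It therefore starts a direct passage to $h'$ with probability at least $1/150$, and the expected number of steps taken from $v_0$ is at most $150$. This gives (c) and the first claim of (a). Each such step crosses a memoryless gate with probability at most $g$, which gives the second claim. ∎

The fluctuating degrees of a wire also prevent the two terms in (2) from cancelling.

**Lemma 4.** *Assume that the measurements are unbiased. Let a wire end at a non-reference node $h'$ of degree at most three. Let $Z$ count the visits to $h'$ at times $0\le t<t_*$ of the walk started at $u$. For every event $F$ of positive probability determined by the graphs,*
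$$Q_{uu}\ge \mathrm P(F)\,\frac{\mathrm E[Z\mid F]^2}{416\,t_*}.$$

*Proof.* Keep only the link $\{v_{2L},h'\}$ in (2). Put $a=p_t(h')/(d_{h'}(t)+1)\ge p_t(h')/4$ and $b=p_t(v_{2L})$. Independently of $a$ and $b$, the degree of $v_{2L}$ at time $t$ is $1$ or $2$ with equal probability. Since $a=3(a-b/3)-2(a-b/2)$, the Cauchy–Schwarz inequality gives
$$\tfrac12(a-b/2)^2+\tfrac12(a-b/3)^2\ge a^2/26.$$
Thus $Q_{uu}\ge\sum_t\mathrm E[p_t(h')^2]/416$. Restrict to $F$ and to $t<t_*$, and apply Cauchy–Schwarz again. ∎

### 4.4 The network

Take the program of Lemma 2 with $K\ge M$. Put a new instruction $h_0$, "redraw 0", in front of it. Replace output 1 by a goto leading to $h_0$, and let output 0 be the reference node $r$. Insert gotos so that no arc is a loop, every instruction meets at most three arcs, and $r$ meets only one. There are still $O(M)$ instructions. From any instruction, the expected number executed until the next arrival at $r$ or $h_0$ is at most some $R=2^{O(M^2(M+K))}$.

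For a large absolute integer constant $C$, put
$$\ell=CM^2(M+K),\quad\delta=2^{-\ell},\quad q_i=\delta^{2(m-i)+4},\quad g_i=\delta q_i,\quad T=1/g_0,\quad L=11(2m+6)\ell.$$
Then $q_{i-1}=\delta g_i$ and $q_{m+1}=\delta^2$. Since $\beta^{11}>2$, we also have $\beta^{-L}\le\delta/T$.

Each instruction becomes a node, called a *hub*. Each arc becomes a wire of length $L$ with the following gate.

| Arc | Gate |
|---|---|
| from a coin, taken with probability $p$ | memoryless, availability $\delta p$ |
| from redraw $i$ | memoryless, availability $g_i$ |
| from the test of $y_j$, taken if $y_j=0$ | memoryless, availability $\delta$ |
| from the test of $y_j$, taken if $y_j=1$ | slow, availability $\pi_j$, refresh probability $q_i$, where $i$ is the level of $y_j$ |

The slow links thus form the memory of the program. Finally, add a node $u$ with a permanent link to $r$ and a wire of length $L$ to $h_0$. The gate of this wire is memoryless with availability $\eta=1/(L^2T)$.

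The network is connected, has maximum degree three, and can be built in time polynomial in $M$ and $K$. It has $s=O(M)$ and $L\le n=O(M^4K)$.

A *phase* starts with the walk at a hub $h\ne r$. It ends when the walk reaches another hub or *backslides*, by which we mean that it reaches the node $v_0$ of a wire leading into $h$. Put $g(h)=g_i$ if $h$ is redraw $i$, and $g(h)=\delta$ otherwise. The next lemma is proved in Appendix B.

**Lemma 5.** *For every initial state of the slow links, a phase at $h$ has expected duration $O(L/g(h))$. The law of the position and slow state at its end is within total variation distance $O(sL\delta)$ of the law of the next instruction and memory after executing $h$.*

### 4.5 Completion of the proof

Membership in PSPACE follows from Theorem 2. For hardness, start the walk at any hub other than $r$, and couple its phases one at a time with the instructions of the program. A *round* lasts until the coupling fails or the program next arrives at $r$ or $h_0$. By Lemma 5, if $C$ is large enough then:

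- **(R1)** The coupling fails during a round with probability $O(RsL\delta)\le2^{-K}$.
- **(R2)** Apart from an initial phase at $h_0$, a round has expected duration $O(RL/g_1)=O(RL\delta^2T)\le T$.

**($\Phi$ false.)** From any state, the walk reaches a hub or $u$ in expected time $O(L)$. From $u$ it is absorbed in one step with probability at least $1/3$. From a hub, by (R1) and Lemma 2(a), it is absorbed within two rounds with probability at least $1-3\cdot2^{-K}$. These rounds have expected duration $O(LT)$.

By Markov's inequality, the walk is absorbed within $O(LT)$ steps with probability at least $1/4$ from every state. Hence $H=O(LT)\le L^2T/3$.

The walk started at $u$ remains there for at most three steps on average, and it leaves through the gate with probability at most $3\eta$. So $\mathrm E_u\sigma\le3+3\eta H\le4$, and Lemma 1 gives
$$Q_{uu}\le1,\qquad\tau\le\Theta:=L^2T.\tag{4}$$

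**($\Phi$ true.)** Define a *cycle* from $h_0$ as follows. Run the walk until it is again at $h_0$, backslides, or reaches the next hub. In the last case, continue for one round. The cycle *succeeds* if it ends at $h_0$.

The first part has expected duration $O(L)$. It backslides with probability at most $\delta/T$, and it reaches the next hub with probability at most $1/T$. The ensuing round returns to $h_0$ with probability at least $1-2^{1-K}$. For every slow state, a cycle therefore fails with probability at most
$$\nu=3\cdot2^{-K}/T,$$
and by (R2) its expected duration is $O(L)$. Since $\mathrm P_{h_0}(\sigma>t)\ge(1-\nu)^t$, Lemma 1(c) gives $\tau\ge2^KT/6$.

Let $F$ be the event that the gate at $u$ is up at time $0$, so that $\mathrm P(F)=\eta$. Given $F$, the walk from $u$ enters the wire and traverses it with probability at least $1/450$. Its first $\lfloor1/(2\nu)\rfloor$ cycles then all succeed with probability at least $1/2$. This whole attempt, stopped at the first failure, has expected duration $O(L/\nu)$. By Markov's inequality, $\mathrm E[Z\mid F]=\Omega(1/\nu)$ for some $t_*=O(L/\nu)$, where $Z$ counts visits to $h_0$. Lemma 4 now gives
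$$Q_{uu}=\Omega\Big(\frac{\eta}{L\nu}\Big)=\Omega\Big(\frac{2^K}{L^3}\Big),\qquad\tau\ge\frac{2^K}{6L^2}\,\Theta.\tag{5}$$

Take $K=M^b$, where the fixed integer $b$ satisfies $b/(b+4)>1-\varepsilon$. Then $K=\Omega(n^{b/(b+4)})$, so (4) and (5) prove (a) and (b).

For (c), delete $u$ and its wire. Redirect the wire that leaves output 1 so that it ends at $r$, and put unit bias on its last link. By Lemma 1(b), Lemma 2(a) and (R1), the limiting mean at $h_0$ is within $2^{1-K}\le1/\Delta$ of the truth value of $\Phi$.

Finally, 3-SAT is a special case of $\Phi$, and the networks have $s=O(M)$ and $I=M^{O(1)}$. An algorithm with running time $2^{o(s)}I^{O(1)}$ would thus contradict ETH. ∎

## 5 Proofs of Theorems 2 and 3

### 5.1 Averaging out the memoryless links

*Proof of Theorem 2.* Take $y(k)$ stationary. The memoryless links and the noise at time $k$ are independent of $\mathbf e(k)$ and of the process $y$. Hence the moments
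$$\mathrm E[\mathbf e(k)\,1_{\{y(k)=y\}}],\qquad \mathrm E[\mathbf e(k)\mathbf e(k)^T1_{\{y(k)=y\}}],\qquad y\in\{0,1\}^s,$$
obey a closed affine recursion of dimension $O(2^sn^2)$. Its linear part is block triangular. The diagonal blocks are $[p_{y'y}\mathrm E(J\mid y')]$ and $\bar{\mathcal D}=[p_{y'y}\mathrm E(J\otimes J\mid y')]$, where $p_{y'y}$ are the transition probabilities of $y$. By the argument for (3), their spectral radii are $\lambda<1$ and $\rho(\mathcal D_b)<1$. The limits thus solve a nonsingular linear system.

The coefficients involve expectations, given $y'$, of products of at most two link indicators and at most two factors $1/(d_v+1)$. Condition on those links, and on the link between the two nodes concerned if there is one. The degrees of distinct nodes are then independent sums of independent Bernoulli variables, whose laws are found by convolution. Each coefficient is therefore computable in time $I^{O(1)}$.

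For a nonnegative matrix, $\rho(\bar{\mathcal D})<z$ holds exactly when all leading principal minors of $z\,\mathrm{Id}-\bar{\mathcal D}$ are positive [14, Ch. 6]. Together with Cramer's rule, this reduces every task to determinants of order $O(2^sn^2)$, and the time bound follows. Rational determinants can be computed in space polylogarithmic in their input length [15, 16]. Recomputing the entries on demand gives the space bound. ∎

### 5.2 Mobile reference nodes

*Proof of Theorem 3.* We use the following form of the PCP theorem [12]. Consider formulas with $M$ clauses of three literals each, in which every variable occurs in five clauses. For some $\alpha>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\alpha M$ clauses. We assume that $M$ is large.

**Construction.** Give each variable a mobile reference node whose two sites represent its truth values. There are at most $M$ such nodes. Take $q=M^{-6}$.

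Build an acyclic flowchart of $O(M)$ coins and gotos that visits the clauses in order. At each clause, fair coins select one of three *literal hubs*. These are gotos with one incoming arc, and their outgoing arcs merge before the next clause. A literal hub is adjacent to the reference node of its variable exactly when the literal is false.

Use hubs and wires as in Section 4.4, now with $\delta=1/M$ and $L=\lceil3\log_\beta M\rceil$. Let $u$ be the first hub. The last hub $h_1$ has one incoming wire and a permanent link to a fixed reference node. From $h_1$, a wire with a permanent gate and length
$$L_*=\lfloor(\alpha M/12)\log_\beta M\rfloor$$
leads to a node $h_*$ with no other link. We call this wire, without $h_1$, the *trap*. In total $n=\Theta(M\log M)$.

Let absorption also end a phase. By the first step of Appendix B, for every trajectory of $y$, a phase at a hub before $h_1$ has expected duration $O(LM)$ and backslides with probability $O(M^{-2})$. From any node outside the trap, the walk is therefore absorbed or reaches $h_1$ within $M^3$ steps with probability at least $1/2$. The first time $\sigma_1$ at which one of these events occurs satisfies
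$$\mathrm E\sigma_1\le2M^3,\qquad\mathrm P(\sigma_1>M^5)\le2^{-M^2}.\tag{6}$$

**(Satisfiable.)** With probability at least $2^{-M-2}$, the reference nodes start at a satisfying assignment and stay there until time $M^5$. Fix a route through true literals. With the reference nodes frozen, each phase follows this route with probability $\Omega(1)$. By (6), the walk reaches $h_1$ by time $M^5$ with probability $2^{-O(M)}$.

From $h_1$ it passes directly to $h_*$ with probability at least $1/600$. An excursion from $h_*$, stopped at $v_0$, has expected duration $O(L_*)$ and reaches $v_0$ with probability at most $\beta^{-L_*}$. As in Section 4.5, a walk at $h_1$ therefore has probability $\Omega(1)$ of visiting $h_*$ at least $\lfloor\beta^{L_*}/2\rfloor$ times within $O(L_*\beta^{L_*})$ steps. Lemma 4, with $F$ the certain event, gives
$$Q_{uu}\ge2^{-O(M)}\beta^{L_*}/L_*=2^{\Omega(n)}.$$

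**(Far from satisfiable.)** Each reference node moves by time $M^5$ with probability at most $1/M$. So more than $\alpha M/10$ of them move with probability at most $2^MM^{-\alpha M/10}$. Condition on any trajectory in which at most $\alpha M/10$ move. At least $\alpha M/2$ clauses are then violated throughout $[0,M^5]$.

To reach $h_1$, the walk must cross an outgoing gate of a literal hub of each of these clauses in turn. Up to time $M^5$, a step from such a hub is absorbed with probability at least $1/4$, and crosses the gate with probability at most $1/M$. Each of these clauses is thus passed before absorption and by time $M^5$ with conditional probability at most $4/M$. Together with (6),
$$\mathrm P_u(\text{reach }h_1)\le2^{-M^2}+2^MM^{-\alpha M/10}+(4/M)^{\alpha M/2}\le M^{-\alpha M/11}.$$

Within the trap, the walk reaches $v_0$ in expected time $O(\beta^{L_*})$. Indeed, the total mass is $O(\beta^{L_*})$, including the mass $2\beta^{L_*}$ of $h_*$, and all resistances to $v_0$ are $O(1)$. From $v_0$ the walk is absorbed in two steps with probability at least $1/12$. Hence $H=O(\beta^{L_*})=O(M^{\alpha M/12})$, and
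$$\mathrm E_u\sigma\le2M^3+M^{-\alpha M/11}H\le2M^3+1.$$
Lemma 1(a) gives $Q_{uu}\le n^3$. ∎

## 6 Summary

For independent links, the formulas of [1] can be reduced to $2^s$ modes, where $s$ counts the links with memory. Under ETH, the exponent cannot be lowered to $o(s)$, even if an exponentially large approximation factor is accepted. The associated decision problems for the variance, the bias and the time constant are PSPACE-complete. Unless $\mathrm P=\mathrm{PSPACE}$, the convergence rate left open in [1] therefore has no general characterization that can be evaluated in polynomial time from the link parameters.

These are worst-case results. Theorem 1 uses exponentially small probabilities, and we make no hardness claim for independent links with polynomially bounded time scales. Theorem 3 has such time scales, but there the links of a mobile node switch together, and its neighborhoods are prescribed rather than derived from distances in the plane.

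## Appendix A. Proof of Lemma 2

**A monotone game.** We use the familiar encoding of a variable by two bits. Give the $i$-th quantified variable a pair $\mathbf y_i$ of bits of level $i$, one for each of its literals. Replacing literals by their bits turns the matrix of $\Phi$ into a monotone formula $\phi(\mathbf y)$.

Let $A$ be the monotone formula stating that every existential pair contains a one. Let $B$ state that some universal pair consists of two ones. Define
$$(C_0,C_1,C_2,C_3)=(\text{true},\,A,\,A\wedge\phi,\,A\wedge B),\qquad(w_0,w_1,w_2,w_3)=(0,\,m+1,\,m+2,\,2m+2),$$
and put $W(\mathbf y)=\max\{w_j:C_j(\mathbf y)\text{ holds}\}$.

Two players choose the pairs in order. A maximizer chooses the existential pairs and a minimizer the universal ones. The payoff is $W(\mathbf y)-|\mathbf y|$, where $|\mathbf y|$ counts ones. We claim that the value $V$ of this game satisfies
$$V\ge2\ \text{ if }\Phi\text{ is true},\qquad V\le1\ \text{ if }\Phi\text{ is false}.\tag{7}$$
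To see this, let the winner of $\Phi$ follow a winning strategy and set exactly one bit in each of its pairs. It reads an opponent's pair $00$ or $11$ as the value false.

If $\Phi$ is true, then $A$ holds. If $B$ holds too, the payoff is at least $2m+2-2m=2$. If $B$ fails and some universal pair is $00$, then $|\mathbf y|\le m-1$ and the payoff is at least $2$. Otherwise $|\mathbf y|=m$ and $\phi$ holds, so the payoff is $2$.

If $\Phi$ is false, then $B$ fails. If $A$ fails too, the payoff is at most $0$. If $A$ holds and some existential pair is $11$, then $|\mathbf y|\ge m+1$ and the payoff is at most $1$. Otherwise $|\mathbf y|=m$ and $\phi$ fails, so the payoff is $1$. This proves (7).

**The innermost procedure.** Write $C_1,C_2,C_3$ with disjoint sets of binary AND and OR connectives. Introduce *selector* bits of level $m+1$ and probability $1/2$. There is one for each OR, and three more that choose $j\in\{0,1,2,3\}$ through a binary tree of tests. Let $a=O(M)$ be the total number of connectives and selectors, and put
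$$\Gamma=2^{a+2}8^m,\qquad\Lambda=(2^K\Gamma)^2,\qquad\theta=2^{-a-2}\Lambda^{-2m-2},\qquad U=2/\theta.$$
The procedure $P_{m+1}$ is as follows.

1. With probability $\theta$, return 0.
2. Read $j$ from the selectors. With probability $\theta\Lambda^{w_j}$, return 1.
3. If $j=0$, go to step 1. Otherwise descend $C_j$, using a fair coin at each AND and the selector at each OR.
4. Test the literal bit at the leaf reached. If it is 1, go to step 1. Otherwise return 0.

The continuation in step 4 depends only on the value of the bit. All leaves labelled by the same bit can therefore share one test instruction, as required.

The *odds* of a procedure are the probability of returning 1 divided by that of returning 0. Fix the memory, and let $f$ be the probability that the descent ends at a zero bit, with $f=0$ if $j=0$. The odds of $P_{m+1}$ are
$$o_{m+1}=\frac{(1-\theta)\,\theta\Lambda^{w_j}}{\theta+(1-\theta)(1-\theta\Lambda^{w_j})f}.$$
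If $f>0$, then $f\ge2^{-a}$ and $o_{m+1}\le1$. If $f=0$, then $o_{m+1}=(1-\theta)\Lambda^{w_j}$. By induction on the formula, some setting of the OR selectors gives $f=0$ exactly when $C_j(\mathbf y)$ holds. Hence
$$\tfrac12\Lambda^{W(\mathbf y)}\le\max_{\text{selectors}}o_{m+1}\le\Lambda^{W(\mathbf y)}.\tag{8}$$
Each result has probability at least $\theta/2$, so $o_{m+1}\in[1/U,U]$.

**Taking means.** To *filter* the result $b$ with parameter $\kappa$ is to add one coin, which accepts the result $b$ with probability $\kappa$ and otherwise restarts the procedure. When successive runs have independent, identically distributed results, this multiplies the odds by $\kappa$ if $b=1$, and by $1/\kappa$ if $b=0$.

Suppose that $P_i$ leaves the bits of level at most $i$ unchanged, and that its odds $o_i\in[1/U,U]$ depend only on those bits. Build $P_{i-1}$ in three steps:

1. Filter the result 1 of $P_i$ with parameter $1/U$.
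2. Put "redraw $i$" in front of the resulting procedure.
3. Filter the result 0 of the whole procedure with parameter $1/U$.

Thus the inner filter restarts $P_i$, and the outer filter restarts at the redraw. Only three instructions are added. With $\mathrm E$ taken over the bits of level $i$, the new odds are
$$o_{i-1}=\frac{\mathrm E[\omega\,o_i]}{\mathrm E[\omega]},\qquad\omega=\frac1{1+o_i/U}\in[\tfrac12,1].$$
So $o_{i-1}$ lies in $[1/U,U]$, depends only on levels below $i$, and is within a factor $2$ of the arithmetic mean $\mathrm E[o_i]$. Exchanging the roles of 0 and 1 gives the same conclusions for the harmonic mean $1/\mathrm E[1/o_i]$.

At level $m+1$ we use the arithmetic mean. By (8), $o_m$ is within a factor $2^{a+2}$ of $\Lambda^{W(\mathbf y)}$.

At an existential level $i$, we give both bits probability $1/(1+\Lambda)$ and use the arithmetic mean. Each of the four values of $\mathbf y_i$ has probability between $\frac14\Lambda^{-|\mathbf y_i|}$ and $\Lambda^{-|\mathbf y_i|}$. So $o_{i-1}$ is within a factor $8$ of
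$$\max_{\mathbf y_i}\Lambda^{-|\mathbf y_i|}o_i.$$

At a universal level $i$, we give both bits probability $\Lambda/(1+\Lambda)$ and use the harmonic mean. Each value of $\mathbf y_i$ has probability between $\frac14\Lambda^{|\mathbf y_i|-2}$ and $\Lambda^{|\mathbf y_i|-2}$. So $o_{i-1}$ is within a factor $8$ of
$$\Lambda^2\min_{\mathbf y_i}\Lambda^{-|\mathbf y_i|}o_i.$$

These operations perform backward induction in the game. If $m_\forall$ counts the universal variables, then $o_0$ is within a factor $\Gamma$ of $\Lambda^{V+2m_\forall}$. Finally, filter the result 1 of $P_0$ with parameter $\Lambda^{-2m_\forall-3/2}$. Since $\Lambda^{1/2}=2^K\Gamma$, (7) shows that the resulting odds are at least $2^K$ if $\Phi$ is true, and at most $2^{-K}$ if it is false. This proves (a).

**Running time.** From any instruction and memory, $P_{m+1}$ executes $O(aU)$ instructions on average. There are $2m+3$ filters, each with parameter at least $1/U$. A filter changes a bound $R'$ on the expected number of instructions to at most $U(R'+1)$, and a redraw adds one. The final bound is $O(a)(3U)^{2m+4}$. Since $\log U=O(M(M+K))$, this proves (b). All probabilities used are rationals with $O(\log U)$ bits. ∎

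## Appendix B. Proof of Lemma 5

**Trials.** Split the phase into *trials*. Each starts with a step from $h$, and lasts until the walk is next at $h$ or the phase ends. Hubs have degree at most three. By Lemma 3, conditionally on the past and on any trajectory of $y$, a trial has three properties:

- Its expected duration is $O(L)$.
- It backslides with probability at most $\beta^{-L}$.
- It traverses a given outgoing wire, whose gate is memoryless with availability $g$, with probability between $g/600$ and $g$.

The availabilities of the memoryless gates at $h$ sum to $g(h)$, so the expected number of trials is at most $600/g(h)$. The duration $D$ of the phase therefore satisfies $\mathrm ED=O(L/g(h))$, and the probability of backsliding is at most $600\beta^{-L}/g(h)$. With the parameters of Section 4.4, the latter is at most $600\delta$.

**Unwanted refreshes.** The event $\{D>t\}$ is independent of the refreshes between times $t$ and $t+1$. A link with refresh probability $q$ is thus refreshed during the phase with probability at most $q\,\mathrm ED$.

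At a coin or a test, every slow link has $q\le\delta^2=\delta g(h)$. At redraw $i$, every link of level below $i$ has $q\le q_{i-1}=\delta g(h)$. In each case, all bits that the instruction should preserve remain unrefreshed, except with probability $O(sL\delta)$.

**Coins.** Let $h$ have $d$ incoming wires, and hence $d$ permanent links. Consider an arc of probability $p$. A trial crosses its gate with probability $(1-O(\delta))\,\delta p/(d+2)$. By Lemma 3(a), it then traverses the wire with probability $1-O(\delta)$. The trials are independent and identically distributed, so the phase ends through this arc with probability $p+O(\delta)$.

**Tests.** Up to an error $O(sL\delta)$, we may replace the phase by one in which the slow links are frozen. If $y_j=0$, the gate of the arc for 1 is down, and the phase takes the arc for 0 unless it backslides. If $y_j=1$, each trial takes the arc for 1 with probability at least $1/600$, and the arc for 0 with probability at most $\delta$. The wrong arc is thus taken with probability $O(\delta)$.

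**Redraws.** During this phase the walk takes no step from an endpoint of a slow link. Its path is therefore independent of the refresh times and values of all slow links. To finish without backsliding it must cross a gate of availability $g_i$, so
$$\mathrm P(D\le t,\ \text{no backslide})\le g_it.$$
A link of level at least $i$ has $q\ge q_i$, and its first refresh time has mean $1/q$. By independence, the probability that the phase ends without backsliding before that time is at most $g_i/q\le\delta$.

Except with probability $O(s\delta)$, the walk thus reaches the successor hub after all these links have been refreshed. Given the path and the refresh times, the values drawn at their last refreshes are independent Bernoulli$(\pi_j)$ variables. This is the law prescribed by redraw $i$. ∎
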